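# Optimal Synthetic Data for Min-norm Interpolation Need Not Commute with the Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rezaei, Kovačević, Locatello and Mondelli showed that synthetic data for least squares should match the covariance of the target distribution. For over-parameterized models, they prove this for isotropic targets, using a risk formula in which the two covariances commute. We determine what lies beyond these two restrictions. For every target covariance, we give an explicit lower bound on the risk of the min-norm interpolator, valid for all full-rank synthetic datasets chosen independently of the real samples. We construct Gaussian synthetic data that approach the bound as their scale grows. Covariance matching does so only for isotropic targets. For continuous spectra, there is a critical signal-to-noise ratio below which *no commuting covariance is optimal*, although the signal is isotropic. Requiring commutativity costs at most a factor 2 in test error, and this constant is sharp. In excess risk the cost is unbounded, even under the original trace normalizations.

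## 1 Introduction

Synthetic data let the learner choose part of its training distribution. Rezaei et al. [1] study this choice for ridgeless regression on a mix of real samples, with covariance $\Sigma_t$, and synthetic ones, with covariance $\Sigma_s$. In the under-parameterized regime, they prove that *covariance matching* ($\Sigma_s\propto\Sigma_t$) is optimal under a trace constraint.

Their over-parameterized results carry two restrictions. The risk is computed for commuting $\Sigma_s,\Sigma_t$, an assumption they regard as technical. Matching is proved optimal only for $\Sigma_t=I_p$, which they attribute to the complexity of the formulas. This leaves the following question:

> *How small can synthetic data make the risk of the min-norm interpolator, and do matched or commuting covariances get there?* (Q)

**Formalization of the problem.** We use the over-parameterized model of [1, Section 4.2] with Gaussian features. There are $n_t$ real and $n_s$ synthetic samples in dimension $p>n_t+n_s$. They share a regression vector $\beta$, drawn uniformly from a sphere. The designer of the synthetic data knows $\Sigma_t$ and the signal and noise levels, but sees neither $\beta$ nor the real samples. The limit risk is invariant under every orthogonal map that preserves $\Sigma_t$, so one might expect the best $\Sigma_s$ to be a function of $\Sigma_t$.

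**Main contributions.** The optimum breaks this symmetry. An interpolator fits the real noise inside the null space of the synthetic samples, and it amplifies that noise least when $\Sigma_t$ is flat on this null space. A synthetic sample along an eigenvector deletes one eigenvalue. A sample tilted between two eigenvectors replaces their eigenvalues by any chosen value in between, which can flatten the spectrum far more.

- We compute the optimal risk over all full-rank synthetic datasets, for every target spectrum (Theorem 1).
- We show that the optimality of covariance matching does not extend to anisotropic targets (Theorem 2).
- We locate the signal-to-noise ratio below which all commuting covariances are suboptimal (Theorem 3), and prove that the best of them loses at most a factor 2 in test error (Theorem 4).
- We give an example, under the normalizations of [1], where the excess risk diverges for matching, is at least $(1-o(1))\sigma^2$ for every commuting covariance, and vanishes for a non-commuting one (Theorem 5). Here $\sigma^2$ is the noise variance.

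## 2 Related work

**On risk formulas**, the single-distribution case is treated in [2], and pooled data in [3] (under-parameterized) and [4] (over-parameterized). Nonzero means were added in [1]. Commutativity is a common assumption in this area [1, 6, 7]. Together with [1], the closest work is the December 2026 version of [4]. It removes commutativity from the risk formula and gives examples in which covariate shift lowers the risk. We therefore claim no novelty for the deterministic equivalent, which we derive from [5] in the form we need. Our contribution is its global minimization and the comparison with commuting designs, which to our knowledge are new. The role of flat spectra in benign overfitting goes back to [8], and the terms *tempered* and *catastrophic* come from [9].

**On data design**, mismatched training distributions are known to help in kernel regression [10] and in distillation with unlabeled data [11]. Procedures for choosing samples or datasets are developed in [12, 13, 14]. The spectrum seen by an interpolator can also be changed by augmenting its inputs [15] or by changing its norm [16]. Here the estimator and the real inputs stay fixed. Our construction uses a classical device from matrix analysis, the pairing of eigenvectors to obtain a compression with prescribed eigenvalues [17, 18].

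## 3 Preliminaries

**Data model.** For $(i)\in\{t,s\}$ we observe $y_{(i)}=X_{(i)}\beta+\varepsilon_{(i)}$, with $X_{(i)}\in\mathbb R^{n_{(i)}\times p}$. The rows of $X_t$ are i.i.d. $\mathcal N(\mu_t,\Sigma_t)$. The noise entries are i.i.d., centered, with variance $\sigma^2>0$, and $\beta$ is uniform on the sphere of radius $r\ge0$. The objects $X_t,X_s,\beta,\varepsilon_t,\varepsilon_s$ are independent. We call the synthetic data *Gaussian* if the rows of $X_s$ are i.i.d. $\mathcal N(\mu_s,\Sigma_s)$. The means are arbitrary.

**Assumptions.** Put $n=n_t+n_s$, $N=p-n_s$, $\gamma_{(i)}=n_{(i)}/p$ and $\gamma=n/p$. For a constant $\tau>0$, we assume $\gamma_t,\gamma_s\ge\tau$ and $\gamma\le1-\tau$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of $\Sigma_t$ lie in $[\tau,1/\tau]$, with eigenvectors $u_1,\dots,u_p$. Limits are taken as $p\to\infty$ with $\tau,r,\sigma$ fixed. We write $\operatorname{tr}=\operatorname{Tr}/p$.

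**Risk and estimator.** Let $(X,y)$ stack the two datasets, let $\hat\beta=X^+y$, and let $\Pi$ project onto $\ker X$. The excess risk on the target distribution is

$$R_X=\beta^\top\Pi(\Sigma_t+\mu_t\mu_t^\top)\Pi\beta+\sigma^2\operatorname{Tr}\big[(X^\top X)^+(\Sigma_t+\mu_t\mu_t^\top)\big],\tag{1}$$

and the test error is $\sigma^2+R_X$. For $\Sigma_s\succ0$ and $z\ge0$, let $(a_t,a_s)$ be the unique positive solution of

$$a_{(i)}\big(z+\operatorname{tr}[\Sigma_{(i)}Q]\big)=\gamma_{(i)},\qquad Q=(I+a_t\Sigma_t+a_s\Sigma_s)^{-1}.\tag{2}$$

Set $e(z)=\operatorname{tr}[\Sigma_tQ]$ and $\mathcal R(\Sigma_s)=r^2e(0)+\sigma^2e'(0)$.

**Proposition 1** (cf. [1, 4, 5]). *For Gaussian synthetic data with the spectrum of $\Sigma_s$ in $[\tau,1/\tau]$, the differences*

$$\operatorname{tr}[\Sigma_t\Pi]-e(0),\qquad\operatorname{Tr}[\Sigma_t(X^\top X)^+]-e'(0),\qquad R_X-\mathcal R(\Sigma_s)$$

*tend to zero in probability.*

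To *replicate* an instance, multiply $p,n_t,n_s$ by an integer $b$ and tensor both covariances with $I_b$. This leaves $\mathcal R$ unchanged. Thus every value of $\mathcal R$ is the limit of the actual risk as $b\to\infty$.

## 4 Theoretical results

We first find the optimal risk. We then compare it with

$$\mathcal R_{\rm match}=\inf_{\eta>0}\mathcal R(\eta\Sigma_t),\qquad\mathcal R_{\rm com}=\inf\{\mathcal R(\Sigma_s):\Sigma_s\succ0,\ \Sigma_s\Sigma_t=\Sigma_t\Sigma_s\}.$$

### 4.1 The optimal risk

For a list $\nu$ of $N$ positive numbers, let $x_i=\nu_i/(\nu_i+\theta)$, where $\theta>0$ solves $\sum_ix_i=n_t$. Define

$$\Phi(\nu)=r^2\gamma_t\theta+\sigma^2\frac{\sum_ix_i^2}{n_t-\sum_ix_i^2}.\tag{3}$$

For a level $\omega>0$, let $\nu_i(\omega)$ be the point of $[\lambda_{i+n_s},\lambda_i]$ closest to $\omega$. Set

$$\mathcal R_\star=\min_{\lambda_p\le\omega\le\lambda_1}\Phi(\nu(\omega)).$$

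**Theorem 1.**

1. *Let $X_s$ have any distribution and any scale, with $\operatorname{rank}X_s=n_s$ almost surely. For every $\epsilon>0$, with high probability, $R_X\ge\mathcal R_\star-\epsilon$.*
2. *For every $T\ge1$ there is an explicit $\Sigma_s$ with $\operatorname{Tr}\Sigma_s=Tp$ and $\mathcal R(\Sigma_s)\le\mathcal R_\star+cT^{-1/2}$, where $c=c(\tau,r,\sigma)$. Its eigenvalues are bounded above and below in terms of $T$ and $\tau$.*
3. *For every instance, $\inf_{\Sigma_s\succ0}\mathcal R(\Sigma_s)=\mathcal R_\star$.*

*Proof sketch.* Given $X_s$, the real samples pose a regression problem on $\ker X_s$. Its risk is $\Phi(\nu)$, where $\nu$ is the spectrum of $\Sigma_t$ compressed to that subspace. Interlacing confines $\nu$ to a box. At fixed bias, the best point of the box is some $\nu(\omega)$, and we realize it by pairing $u_i$ with $u_{p+1-i}$. See Appendix A.3. ∎

The large scale in part 2 serves only to suppress the noise in the synthetic labels. If those labels are noiseless, rescaling $X_s$ does not change $\hat\beta$, and $\mathcal R_\star$ is approached at any scale.

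If $m=\min(n_s,p-n_s)>n_t$, the level $\omega=\lambda_{n_s}$ gives

$$\mathcal R_\star\le\frac{r^2}{p}\sum_{i=1}^p\min(\lambda_i,\lambda_{n_s})+\sigma^2\frac{n_t}{m-n_t}.\tag{4}$$

So when $n_t\ll m$, synthetic data can make the variance small *whatever the shape of the spectrum*.

The construction and the later results rest on a change of variables. Let

$$\mathcal K=\{K=K^\top:\ 0\preceq K\preceq I,\ \operatorname{Tr}K=N\}.$$

For $K\in\mathcal K$, put $\Xi=\Sigma_t(\Sigma_t+\theta I)^{-1}$, where $\theta=\theta(K)>0$ solves $\operatorname{tr}[\Xi K]=\gamma_t$. Define

$$d_t=\operatorname{tr}[\Xi K(I-\Xi)K],\quad w=\operatorname{tr}[\Xi(K-K^2)],\quad d_s=\operatorname{tr}[(I-\Xi)(K-K^2)],\tag{5}$$

$$h=\frac{w}{w+d_s},\qquad C(K)=d_t+hd_s,\qquad\mathcal L(K)=r^2\gamma_t\theta+\sigma^2\Big(\frac{\gamma_t}{C(K)}-1\Big).$$

We set $h=0$ if $K$ is a projection. For $K\succ0$, let

$$S(K)=(\Sigma_t+\theta I)^{1/2}(K^{-1}-I)(\Sigma_t+\theta I)^{1/2}.$$

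**Proposition 2.** *The map $(K,\eta)\mapsto\eta S(K)$ is a bijection from $\{K\in\mathcal K:0\prec K\prec I\}\times(0,\infty)$ onto the positive definite matrices, and*

$$\mathcal R(\eta S(K))=\mathcal L(K)+\frac{\sigma^2\gamma_th}{\eta\,C(K)}.\tag{6}$$

*Moreover, $S(K)$ commutes with $\Sigma_t$ if and only if $K$ does.*

The benefit of non-commutativity is visible in the identity

$$d_t=\operatorname{tr}[\Xi(I-\Xi)K^2]+\frac1{2p}\|\Xi K-K\Xi\|_F^2.\tag{7}$$

The risk decreases in $d_t$, and the commutator contributes to $d_t$ with a positive sign.

### 4.2 Covariance matching

The constraint in [1, Section 4.2] has two natural extensions to general $\Sigma_t$:

$$\operatorname{Tr}\Sigma_s=\operatorname{Tr}\Sigma_t\qquad\text{or}\qquad\operatorname{Tr}[\Sigma_t^{-1}\Sigma_s]=p.\tag{8}$$

The second is the one used in [1, Section 4.1]. Let $\operatorname{dev}(\Sigma_t)=\min_\omega\frac1p\sum_i|\lambda_i-\omega|$.

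**Theorem 2.**

1. *Suppose $\Sigma_t$ has at least four distinct eigenvalues. Under either constraint in (8), $\Sigma_s=\Sigma_t$ is not a stationary point of $\mathcal R$.*
2. *We have $\mathcal R_{\rm match}\ge\mathcal R_\star+c\,\sigma^2\operatorname{dev}(\Sigma_t)^6$, with $c=c(\tau)>0$. Moreover, $\mathcal R_{\rm match}=\mathcal R_\star$ if and only if $\Sigma_t\propto I_p$.*

*Proof sketch.* Stationarity would make every $\lambda_i$ a root of one cubic. For part 2, we add off-diagonal entries to $K$ that join large and small eigenvalues. This preserves the bias and increases $C(K)$. See Appendix A.4. ∎

### 4.3 Commuting covariances

One could hope to repair matching by keeping the eigenvectors of $\Sigma_t$ and tuning the eigenvalues. Whether this works depends on the signal-to-noise ratio.

**Theorem 3.** *Fix $\gamma_t,\gamma_s$. Suppose $\max_i|\lambda_i-\lambda(i/p)|\to0$ for a continuous, strictly decreasing function $\lambda$ on $[0,1]$. There is a threshold $\mathrm{SNR}_c\in(0,\infty)$, given by (14), with the following properties.*

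1. *If $r^2/\sigma^2\ge\mathrm{SNR}_c$, then $\mathcal R_{\rm com}-\mathcal R_\star\to0$. The optimum is approached by synthetic data concentrated on the top $n_s$ eigenvectors.*
2. *If $r^2/\sigma^2<\mathrm{SNR}_c$, then $\liminf(\mathcal R_{\rm com}-\mathcal R_\star)>0$.*

*Proof sketch.* Below the threshold, a positive fraction of the optimal list $\nu(\omega)$ equals $\omega$. A nearly optimal commuting $K$ must be close to a coordinate projection. Such a projection only deletes eigenvalues, so it cannot create this flat part. See Appendix A.5. ∎

The hypothesis covers the Kac–Murdock–Szegő matrices simulated in [1]. By Theorem 1, the gap in part 2 is present at every sufficiently large fixed trace. The next result bounds the gap universally.

**Theorem 4.** *For every instance,*

$$\sigma^2+\mathcal R_{\rm com}\le2(\sigma^2+\mathcal R_\star),$$

*and no smaller constant works for all instances.*

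*Proof sketch.* Deleting the off-diagonal entries of $K$ preserves $\theta$ and at most halves $C(K)$. Sharpness follows from Theorem 5. See Appendix A.6. ∎

## 5 A separating example

Fix integers $J\ge100$, $p_0\ge4J^2$ and $b\ge1$, and set

$$p=bp_0,\qquad n_t=bJ,\qquad n_s=bJ^2.$$

Let $\Sigma_t$ have the eigenvalues $\Lambda3^{-j}$, $1\le j\le p_0$, each with multiplicity $b$. Choose $\Lambda$ so that $\operatorname{Tr}\Sigma_t=p$, and $r$ so that $r^2\gamma_t\lambda_{n_s}=\sigma^2$. The high-dimensional limit is $b\to\infty$. The condition number and signal-to-noise ratio are very large, but independent of $b$.

**Theorem 5.** *For this instance:*

1. *Every $\Sigma_s\propto\Sigma_t$ has $\mathcal R(\Sigma_s)\ge\sigma^2(J/2-1)$.*
2. *Every $\Sigma_s$ commuting with $\Sigma_t$, at any scale, has $\mathcal R(\Sigma_s)\ge\sigma^2\,\frac{J-6}{J+6}$.*
3. *Some $\Sigma_s\succ0$, with eigenvalues independent of $b$ and $\operatorname{Tr}\Sigma_s\le p$, has $\mathcal R(\Sigma_s)\le13\sigma^2\,\frac{\ln J}{J}$. If $p_0$ is large enough in terms of $J$, it also satisfies $\operatorname{Tr}[\Sigma_t^{-1}\Sigma_s]\le p$.*

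The proof is in Appendix A.7. Scaling up only lowers the risk, so part 3 holds under either constraint in (8).

As $J$ grows, overfitting is therefore catastrophic under matching, at best tempered under commuting covariances, and benign under a non-commuting one.

## 6 Conclusion

In the over-parameterized regime, optimal synthetic data shape the spectrum that remains for the real data. Below a critical signal-to-noise ratio, this requires leaving the eigenbasis of the target. Commutativity is thus a convenience when computing the risk, but a substantive restriction when minimizing it.

Three questions remain. First, we have not found the exact optimum at a fixed trace with noisy synthetic labels, or shown that the factor 2 holds there. Second, independence from the real samples is needed in Theorem 1: for $\Sigma_t=I_p$, long synthetic rows orthogonal to the real ones lower the variance from $\sigma^2n_t/(p-n)$ to $\sigma^2n_t/(p-n_t)$. The optimum for such adaptive designs is not addressed here. Third, we have run no experiments, and our results do not bear directly on the empirical success of matching for deep networks reported in [1].

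## A Proofs of the theoretical results

**Additional notation.** Matrices are written in an eigenbasis of $\Sigma_t$. When $K$ commutes with $\Sigma_t$, we choose the basis so that $K$ is diagonal. We put $k_i=K_{ii}$ and $\xi_i=\lambda_i/(\lambda_i+\theta)$. The letter $c$ denotes positive constants independent of $p$, which may change between occurrences.

### A.1 Proof of Proposition 1

We use the following case of [5, Theorem 1].

> Let $X^0$ have $n\asymp p$ independent centered Gaussian rows, with covariances $\Theta_j$ of bounded norm. Let $D$ be deterministic with bounded norm, and fix $z>0$. Then $\operatorname{tr}[D(X^{0\top}X^0/p+zI)^{-1}]-\operatorname{tr}[DG]\to0$ almost surely. Here $G=\big(\frac1p\sum_j\frac{\Theta_j}{1+\delta_j}+zI\big)^{-1}$, and $(\delta_j)$ is the unique nonnegative solution of $\delta_j=\operatorname{tr}[\Theta_jG]$.

For our two covariances, comparison with (2) gives $zG=Q$.

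**The fixed point.** Write $a_{(i)}=\exp v_{(i)}$ and $A_{(i)}=a_{(i)}\Sigma_{(i)}$. Equations (2) say that $v$ is a critical point of

$$\Psi(v)=\tfrac1p\log\det(I+A_t+A_s)+z(a_t+a_s)-\gamma_tv_t-\gamma_sv_s.$$

Using $Q=Q(I+A_t+A_s)Q$, its Hessian is

$$H=\begin{pmatrix}d_t+w+za_t&-w\\-w&d_s+w+za_s\end{pmatrix},\quad d_{(i)}=\operatorname{tr}[A_{(i)}Q^2],\quad w=\operatorname{tr}[A_tQA_sQ].\tag{9}$$

Appendix A.2 shows that this notation agrees with (5). We have $H\succeq\operatorname{diag}(d_t,d_s)\succ0$. Also,

$$\Psi\ge\log\tau+\max(0,v_t,v_s)-\gamma_tv_t-\gamma_sv_s,$$

which tends to infinity with $\|v\|$. So (2) has exactly one solution.

For $z\in[0,1]$, (2) gives $a_{(i)}\ge\gamma_{(i)}/(1+1/\tau)$. Summing the two equations gives

$$z(a_t+a_s)+1-\operatorname{tr}Q=\gamma.\tag{10}$$

Hence $\operatorname{tr}Q\ge\tau$ and $a_t+a_s\le\tau^{-2}$. Thus $H^{-1}$ is uniformly bounded. By the implicit function theorem, $e(z)=e(0)+ze'(0)+O(z^2)$ uniformly in $p$.

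**The smallest singular value.** Let $X^0$ be $X$ with the population means removed. Let $W$ have $p-2$ orthonormal columns orthogonal to $\mu_t,\mu_s$. Then $XX^\top\succeq X^0WW^\top X^{0\top}$.

For a unit vector $q$, the vector $W^\top X^{0\top}q$ is Gaussian with covariance at least $\tau I$. Its norm is at most $2\epsilon\sqrt p$ with probability at most $(c\epsilon)^{p-2}$. With high probability $\|X^0\|\le c\sqrt p$, so it suffices to take a union bound over a net of $(c/\epsilon)^n$ unit vectors. Since $p-n\ge\tau p$, a small constant $\epsilon$ gives $XX^\top\succeq\epsilon^2pI$ with high probability.

**The ridgeless limit.** On this event,

$$z\operatorname{tr}\big[\Sigma_t(X^\top X/p+zI)^{-1}\big]=\operatorname{tr}[\Sigma_t\Pi]+z\operatorname{Tr}[\Sigma_t(X^\top X)^+]+O(z^2).$$

Replacing $X$ by $X^0$ perturbs the resolvent by a matrix of rank at most four, so it changes the left side by $O(1/p)$. The left side is therefore $e(z)+o_P(1)$. Comparing the two expansions at $z$ and $2z$, and then letting $z\to0$, proves the first two claims.

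**The means.** Averaging the real rows gives $\mu_t=X^\top q-\bar x^0$, where $\|q\|=n_t^{-1/2}$ and $\|\bar x^0\|=O_P(1)$. Hence $\|\Pi\mu_t\|=O_P(1)$ and $\mu_t^\top(X^\top X)^+\mu_t=O_P(1/p)$. For $M$ independent of $\beta$ with $\|M\|=O_P(1)$, Chebyshev's inequality gives $\beta^\top M\beta=r^2\operatorname{tr}M+o_P(1)$. Substitution in (1) proves the last claim.

The convergence holds along every admissible sequence of parameters, so it is uniform over them. ∎

### A.2 Proof of Proposition 2

As $\theta$ runs over $(0,\infty)$, $\operatorname{tr}[\Xi K]$ decreases strictly from $1-\gamma_s>\gamma_t$ to $0$. So $\theta(K)$ is well defined.

**The bijection.** Given $\Sigma_s$, solve (2) at $z=0$ and put

$$\theta=1/a_t,\qquad\eta=a_t/a_s,\qquad K=(I+A_t)^{1/2}Q(I+A_t)^{1/2}.$$

Then $K^{-1}-I=(I+A_t)^{-1/2}A_s(I+A_t)^{-1/2}$, so $0\prec K\prec I$. Moreover,

$$\operatorname{tr}[\Xi K]=\operatorname{tr}[A_tQ]=\gamma_t,\qquad\operatorname{tr}[I-K]=\operatorname{tr}[A_sQ]=\gamma_s.$$

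Thus $K\in\mathcal K$, $\theta=\theta(K)$ and $\Sigma_s=\eta S(K)$. Conversely, given $(K,\eta)$, the same identities show that $a_t=1/\theta$ and $a_s=1/(\eta\theta)$ solve (2) for $\Sigma_s=\eta S(K)$. Uniqueness in (2) gives the bijection. The claim about commutation follows from the definition of $S(K)$.

**The risk.** Substituting $Q=(I-\Xi)^{1/2}K(I-\Xi)^{1/2}$ in (9) gives (5). By (2), $z+e(z)=\gamma_t\exp(-v_t)$, so $e(0)=\gamma_t\theta$. Differentiating $\nabla\Psi=0$ in $z$ gives $v'=-H^{-1}(a_t,a_s)^\top$. Therefore

$$1+e'(0)=\gamma_t\theta\,\frac{(d_s+w)a_t+wa_s}{(d_s+w)d_t+wd_s}=\frac{\gamma_t}{C(K)}\Big(1+\frac h\eta\Big),$$

which is (6). ∎

We record two consequences for later use.

**A variational formula.** Let $\mathcal E_K(\alpha)=d_t+w(1-\alpha)^2+d_s\alpha^2$. Completing the square gives

$$\mathcal E_K(\alpha)=C(K)+\operatorname{tr}[K-K^2](\alpha-h)^2,\qquad C(K)=\min_{0\le\alpha\le1}\mathcal E_K(\alpha).\tag{11}$$

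In particular, $C(K)\le\mathcal E_K(0)=\gamma_t-\operatorname{tr}[(\Xi K)^2]\le\gamma_t$.

Put $F=\Xi-\alpha I$. The last two terms of $\mathcal E_K$ sum to $\operatorname{tr}[(\Xi(I-\Xi)+F^2)(K-K^2)]$. Identity (7) follows by expanding the norm, and its commutator term equals $\operatorname{tr}[F^2K^2]-\operatorname{tr}[(FK)^2]$. Adding these expressions yields

$$p\,\mathcal E_K(\alpha)=\sum_i\xi_i(1-\xi_i)k_i+\sum_i(\xi_i-\alpha)^2k_i(1-k_i)-\sum_{i\ne j}(\xi_i-\alpha)(\xi_j-\alpha)K_{ij}^2.\tag{12}$$

Note that $\theta(K)$, and hence each $\xi_i$, depends only on the diagonal of $K$.

**Continuity.** From $N\xi_p\le n_t\le N\xi_1$ we get $\theta\in[\tau^2,\tau^{-2}]$. On this range, the $\xi_i$ are bounded away from $0$ and $1$, and $\partial_\theta\operatorname{tr}[\Xi K]\le-c$. Also, $C(K)\ge d_t\ge c\operatorname{tr}K^2\ge c$. By (5) and (11), $\theta$, $C$ and $\mathcal L$ are Lipschitz on $\mathcal K$ for the distance $\operatorname{tr}|K-K'|$, uniformly in $p$.

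For $\delta\in(0,1]$, put $K_\delta=(1-\delta)K+\delta(1-\gamma_s)I$. This matrix lies in $\mathcal K$, has spectrum in $[\tau\delta,1-\tau\delta]$, and is diagonal if $K$ is. Letting $\eta\to\infty$ in (6), and then $\delta\to0$, shows that

$$\inf_{\Sigma_s\succ0}\mathcal R(\Sigma_s)=\min_{K\in\mathcal K}\mathcal L(K),\qquad\mathcal R_{\rm com}=\min_{K\in\mathcal K\text{ diagonal}}\mathcal L(K).$$

### A.3 Proof of Theorem 1

**Reduction to the null space.** Condition on $X_s$, and let the columns of $V\in\mathbb R^{p\times N}$ be an orthonormal basis of $\ker X_s$. The matrix $Y=X_tV$ has i.i.d. Gaussian rows with covariance $\Sigma'=V^\top\Sigma_tV$. Almost surely, $Y$ and $X$ have full row rank.

Since $\ker X=V\ker Y$, we have $\Pi=V\Pi_YV^\top$, where $\Pi_Y$ projects onto $\ker Y$. The min-norm solution of $X_tq=y'$, $X_sq=0$ is $q=VY^+y'$. So the first $n_t$ columns of $X^+$ are $VY^+$, and $(X^\top X)^+\succeq V(Y^\top Y)^+V^\top$. Dropping the nonnegative mean terms in (1) gives

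$$R_X\ge\frac{r^2}{p}\operatorname{Tr}[\Sigma'\Pi_Y]+\sigma^2\operatorname{Tr}[\Sigma'(Y^\top Y)^+]-o_P(1).$$

Let $\nu_1\ge\dots\ge\nu_N$ be the eigenvalues of $\Sigma'$. Apply Proposition 1 to $Y$, with its rows split into two halves. With $a=a_t+a_s$, equations (2) become

$$a(z+e)=\frac{n_t}N,\qquad e=\frac1N\sum_i\frac{\nu_i}{1+a\nu_i}.$$

In the notation of (3), they give $e(0)=\theta n_t/N$ and $1+e'(0)=n_t/\sum_ix_i(1-x_i)$. Hence $R_X\ge\Phi(\nu)-o_P(1)$, uniformly in $X_s$.

**Minimizing over $\nu$.** By Cauchy interlacing, $\lambda_{i+n_s}\le\nu_i\le\lambda_i$. Keep the value $\theta$ associated with $\nu$, and put $x_i^*=\nu_i(\omega)/(\nu_i(\omega)+\theta)$. The sum $\sum_ix_i^*$ is at most $n_t$ at $\omega=\lambda_p$ and at least $n_t$ at $\omega=\lambda_1$. Choose $\omega$ to make it $n_t$. Then $\nu$ and $\nu(\omega)$ have the same $\theta$.

Let $\bar x=\omega/(\omega+\theta)$. The number $x_i^*$ is the point of $[\xi_{i+n_s},\xi_i]$ closest to $\bar x$, and this interval contains $x_i$. Thus $(x_i-x_i^*)(x_i^*-\bar x)\ge0$. Summing and using $\sum_i x_i=\sum_i x_i^*$ gives

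$$\|x\|^2\ge\|x^*\|^2+\|x-x^*\|^2.$$

The function $s\mapsto s/(n_t-s)$ has slope at least $1/n_t$ on $[0,n_t)$, so

$$\Phi(\nu)\ge\Phi(\nu(\omega))+\frac{\sigma^2}{n_t}\|x-x^*\|^2\ge\mathcal R_\star.\tag{13}$$

This proves part 1.

**The construction.** Take a minimizing $\omega$, with its associated $\theta$ and $\bar x$. Let $j=\#\{i:\lambda_i>\omega\}$ and $\ell=\min(j,p-j,n_s,N)$. The list $\nu(\omega)$ consists of:

- the $\lambda_i$ with $n_s<i\le j$;
- $\ell$ copies of $\omega$;
- the $\lambda_i$ with $j<i\le N$.

For $i\le\ell$, the indices $i$ and $p+1-i$ occur in neither range, and $\xi_i>\bar x\ge\xi_{p+1-i}$. Define

$$q_i=\sqrt{\frac{\bar x-\xi_{p+1-i}}{\xi_i-\xi_{p+1-i}}}\;u_i+\sqrt{\frac{\xi_i-\bar x}{\xi_i-\xi_{p+1-i}}}\;u_{p+1-i},$$

so that $q_i^\top\Xi q_i=\bar x$. Let $P$ project onto the span of the $q_i$ and the eigenvectors in the two ranges above. In this orthonormal basis, the compression of $\Xi$ is diagonal with entries $x_i^*$. Hence

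$$P\in\mathcal K,\qquad\theta(P)=\theta,\qquad pC(P)=\sum_ix_i^*(1-x_i^*),\qquad\mathcal L(P)=\mathcal R_\star.$$

Set $\delta=T^{-1/2}$ and $\Sigma_s=\eta S(P_\delta)$, with $\eta=T/\operatorname{tr}S(P_\delta)$. The eigenvalues of $S(P_\delta)$ lie between constant multiples of $\delta$ and $1/\delta$. This gives the spectral bounds on $\Sigma_s$, and $1/\eta\le c/(\delta T)$. By (6) and continuity,

$$\mathcal R(\Sigma_s)\le\mathcal R_\star+c\delta+\frac{c}{\delta T},$$

which proves part 2.

Replication changes neither $\mathcal R(\Sigma_s)$ nor $\mathcal R_\star$. Letting $b\to\infty$ in part 1 and Proposition 1 gives $\mathcal R(\Sigma_s)\ge\mathcal R_\star$ for every $\Sigma_s\succ0$. Together with part 2, this proves part 3. In particular, $\min_{\mathcal K}\mathcal L=\mathcal R_\star$.

**Proof of (4).** At $\omega=\lambda_{n_s}$ we have $\nu_i=\min(\lambda_i,\lambda_{n_s})$. The $m$ largest $x_i$ are equal, so $\max_ix_i\le n_t/m$ and $\sum_ix_i^2\le n_t^2/m$. Also, $\theta n_t=\sum_i\theta x_i\le\sum_i\nu_i$. Substitute both bounds in (3). ∎

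### A.4 Proof of Theorem 2

We begin with a quantitative way to improve a diagonal $K$.

**Lemma 1.** *Let $K\in\mathcal K$ be diagonal, and put $\Delta=\frac1p\sum_ik_i(1-k_i)|\xi_i-h|$. Then*

$$\mathcal L(K)\ge\mathcal R_\star+\sigma^2\Delta^6/32.$$

*Proof.* Assume $\Delta>0$. By the definition of $h$, the numbers $k_i(1-k_i)(\xi_i-h)$ sum to zero. They lie in $[-1/4,1/4]$, and their positive and negative parts each average $\Delta/2$. So at least $\Delta p$ of them are $\ge\Delta/4$, and at least $\Delta p$ are $\le-\Delta/4$. Each such index has $|\xi_i-h|\ge\Delta$ and $\min(k_i,1-k_i)\ge\Delta/4$.

Form $\lceil\Delta p\rceil$ disjoint pairs $(i,j)$ with one index of each sign. Obtain $\tilde K$ from $K$ by setting $\tilde K_{ij}=\tilde K_{ji}=\zeta:=\Delta^{3/2}/4$ on each pair. Both $\tilde K$ and $I-\tilde K$ are diagonally dominant, so $\tilde K\in\mathcal K$. The value of $\theta$ is unchanged, and (12) gives

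$$\mathcal E_{\tilde K}(\alpha)=\mathcal E_K(\alpha)-\frac{2\zeta^2}p\sum_{\rm pairs}(\xi_i-\alpha)(\xi_j-\alpha).$$

If $|\alpha-h|\le\Delta/2$, each product is at most $-\Delta^2/4$. Then $\mathcal E_{\tilde K}(\alpha)\ge C(K)+\Delta^6/32$.

For the other $\alpha\in[0,1]$, we use (11) and $\operatorname{tr}[K-K^2]\ge\Delta$ to get $\mathcal E_{\tilde K}(\alpha)\ge C(K)+\Delta^3/4-\zeta^2$, which is larger still.

Thus $C(\tilde K)\ge C(K)+\Delta^6/32$. Since $C\le\gamma_t\le1$, it follows that $\mathcal L(K)-\mathcal L(\tilde K)\ge\sigma^2\Delta^6/32$. Finally, $\mathcal L(\tilde K)\ge\mathcal R_\star$. ∎

**Part 1.** Let $\Sigma_s=\Sigma_t+\epsilon D$ with $D$ diagonal, and let a dot denote $\partial_\epsilon$ at $\epsilon=0$. With $a=a_t+a_s$, we have $Q^{-1}=I+a\Sigma_t+\epsilon a_sD$. Differentiating (10) gives

$$\dot a=-\frac{a_s\operatorname{tr}[DQ^2]}{z+\operatorname{tr}[\Sigma_tQ^2]}.$$

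Consequently,

$$\dot e(z)=a_s\operatorname{tr}\big[D(\rho I-\Sigma_t)(I+a\Sigma_t)^{-2}\big],\qquad\rho=\frac{\operatorname{tr}[\Sigma_t^2Q^2]}{z+\operatorname{tr}[\Sigma_tQ^2]}.$$

The scalars $a,a_s,\rho$ are smooth in $z$ and independent of $D$. Differentiating in $z$ at zero therefore shows that

$$\dot{\mathcal R}=\operatorname{tr}\big[D\,\pi(\Sigma_t)(I+a\Sigma_t)^{-3}\big]$$

for a polynomial $\pi$ of degree at most two.

Stationarity under the two constraints in (8) would give, respectively,

$$\pi(\lambda_i)=\kappa(1+a\lambda_i)^3\quad\text{for all }i,\qquad\text{or}\qquad\lambda_i\pi(\lambda_i)=\kappa(1+a\lambda_i)^3\quad\text{for all }i.$$

The multiplier $\kappa$ is nonzero, because (6) gives $\dot{\mathcal R}<0$ for $D=\Sigma_t$. Neither equation is a polynomial identity: the cubic coefficients differ in the first, and the constant coefficients differ in the second. Each thus has at most three roots, a contradiction.

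**Part 2.** All multiples of $\Sigma_t$ correspond to the same $K$, so $\mathcal R_{\rm match}=\mathcal L(K)$. Computing it at $\Sigma_s=\Sigma_t$ gives $k_i=(1+a_t\lambda_i)/(1+a\lambda_i)$. The bounds on $a_t,a_s$ in Appendix A.1 imply $k_i(1-k_i)\ge c$.

Since $h$ is a weighted average of the $\xi_i$, it equals $\omega/(\omega+\theta)$ for some $\omega\in[\lambda_p,\lambda_1]$. Hence $\Delta\ge c\operatorname{dev}(\Sigma_t)$, and Lemma 1 gives the inequality.

If $\Sigma_t\propto I$, then $\Xi=\xi I$ with $\xi=n_t/N$, and $C(K)=\xi(1-\xi)(1-\gamma_s)$ for every $K$. Thus $\mathcal L$ is constant and $\mathcal R_{\rm match}=\mathcal R_\star$. ∎

### A.5 Proof of Theorem 3

**The limiting problem.** Put $\omega_-=\lambda(1)$ and $\omega_+=\lambda(0)$. For $y\in[0,1-\gamma_s]$, let $\nu_\omega(y)$ be the point of $[\lambda(y+\gamma_s),\lambda(y)]$ closest to $\omega$. Define $\theta(\omega)$ and $C(\omega)$ by

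$$x=\frac{\nu_\omega}{\nu_\omega+\theta(\omega)},\qquad\int x\,dy=\gamma_t,\qquad C(\omega)=\int x(1-x)\,dy.$$

By convergence of Riemann sums, $\Phi(\nu(\omega))$ converges uniformly in $\omega$ to

$$\phi(\omega)=r^2\gamma_t\theta(\omega)+\sigma^2\big(\gamma_t/C(\omega)-1\big).$$

The length of the flat set $\{y:\nu_\omega(y)=\omega\}$ is continuous in $\omega$ and positive on $(\omega_-,\omega_+)$. Hence $\theta$ and $C$ are continuously differentiable, with $\theta'>0$ on this interval.

Put $\bar x=\omega/(\omega+\theta)$, and let primes denote derivatives in $\omega$. Since $\int x'\,dy=0$, we have $C'=-2\int(x-\bar x)x'\,dy$. On the flat set $x=\bar x$, and off it $x'=-x(1-x)\theta'/\theta$. Therefore

$$-\Big(\frac1C\Big)'=\Gamma\theta',\qquad\phi'=\gamma_t\theta'(r^2-\sigma^2\Gamma),\qquad\Gamma=\frac2{\theta C^2}\int x(1-x)(x-\bar x)\,dy.$$

The function $\Gamma$ is continuous, with $\Gamma(\omega_-)>0>\Gamma(\omega_+)$. Define

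$$\mathrm{SNR}_c=\sup_{\omega_-<\omega\le\omega_+}\frac{1/C(\omega_-)-1/C(\omega)}{\theta(\omega)-\theta(\omega_-)}.\tag{14}$$

Each quotient is a weighted average of $\Gamma$ over $[\omega_-,\omega]$. Thus $0<\Gamma(\omega_-)\le\mathrm{SNR}_c\le\max\Gamma<\infty$.

By (14), $\omega_-$ minimizes $\phi$ exactly when $r^2/\sigma^2\ge\mathrm{SNR}_c$. The endpoint $\omega_+$ is never a minimizer, since $\phi'>0$ just to its left.

**Part 1.** The projection $P$ onto $u_{n_s+1},\dots,u_p$ is diagonal, and $\mathcal L(P)=\Phi(\nu(\lambda_p))\to\phi(\omega_-)=\min\phi$. As $\delta\to0$, the covariance $S(P_\delta)$ concentrates on $u_1,\dots,u_{n_s}$.

**Part 2.** Now every minimizer of $\phi$ lies in $(\omega_-,\omega_+)$. Suppose that, along a subsequence, diagonal matrices $K\in\mathcal K$ satisfy $\mathcal L(K)-\mathcal R_\star\to0$. Lemma 1 gives $\Delta\to0$. For every $\epsilon>0$,

$$\operatorname{tr}[K-K^2]\le\frac\Delta\epsilon+\frac1p\#\{i:|\xi_i-h|<\epsilon\}.$$

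The limiting spectral distribution has no atoms. So the limit superior of the last term vanishes as $\epsilon\to0$, uniformly in $h$ and $\theta\in[\tau^2,\tau^{-2}]$. It follows that $\operatorname{tr}[K-K^2]\to0$.

Round each $k_i$ to the nearer of $0$ and $1$, then change $o(p)$ entries to restore the trace $N$. This gives a coordinate projection $P\in\mathcal K$ with $\operatorname{tr}|K-P|\to0$. By continuity, $\mathcal L(P)-\mathcal R_\star\to0$.

We have $\mathcal L(P)=\Phi(\nu)$, where $\nu$ is a sublist of the eigenvalues of $\Sigma_t$. By (13), there are levels $\omega_p$ with

$$\Phi(\nu(\omega_p))-\mathcal R_\star\to0,\qquad\frac1p\sum_i\big(\nu_i-\nu_i(\omega_p)\big)^2\to0.$$

Along a further subsequence, $\omega_p$ converges to a minimizer $\omega$ of $\phi$. As $\omega$ is interior, a fraction of the entries of $\nu(\omega_p)$ bounded away from zero equals $\omega_p$. Hence a positive fraction of the eigenvalues of $\Sigma_t$ lies within $o(1)$ of $\omega$. This contradicts the absence of atoms. ∎

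### A.6 Proof of Theorem 4

Let $K$ minimize $\mathcal L$, and let $K'$ be its diagonal part. Then $K'\in\mathcal K$ and $\theta(K')=\theta(K)$. Since $K^2\preceq K$, we have $\sum_{j\ne i}K_{ij}^2\le k_i(1-k_i)$. With $f_i=\xi_i-\alpha$, the inequality $2|f_if_j|\le f_i^2+f_j^2$ gives

$$\Big|\sum_{i\ne j}f_if_jK_{ij}^2\Big|\le\sum_if_i^2\sum_{j\ne i}K_{ij}^2\le\sum_if_i^2k_i(1-k_i)\le p\,\mathcal E_{K'}(\alpha).$$

By (12), $\mathcal E_K\le2\mathcal E_{K'}$. By (11), $C(K)\le2C(K')$. Therefore

$$\sigma^2+\mathcal R_{\rm com}\le r^2\gamma_t\theta+\frac{\sigma^2\gamma_t}{C(K')}\le r^2\gamma_t\theta+\frac{2\sigma^2\gamma_t}{C(K)}\le2(\sigma^2+\mathcal R_\star).$$

Parts 2 and 3 of Theorem 5 show that the ratio of the two test errors tends to $2$ as $J\to\infty$. ∎

### A.7 Proof of Theorem 5

The distinct eigenvalues have ratio 3. Summing separately above and below $\theta$, we get, for every $\theta>0$,

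$$\sum_i\min(\xi_i,1-\xi_i)\le2b\sum_{j\ge0}\frac1{1+3^j}\le2b.\tag{15}$$

**Part 1.** At $z=0$, equations (9) and (11) give $C(K)\le d_t+d_s=\operatorname{tr}[Q-Q^2]$. For a matched covariance, $Q=(I+a\Sigma_t)^{-1}$ for some $a>0$. Applying (15) with $\theta=1/a$ gives $pC(K)\le2b$. Thus $\mathcal R\ge\mathcal L(K)\ge\sigma^2(J/2-1)$.

**Part 2.** Let $K$ be diagonal. The bias term of $\mathcal L(K)$ is $\sigma^2\theta/\lambda_{n_s}$, and the other term is nonnegative. So we may assume $\theta<\lambda_{n_s}$. Then $\xi_i>1/2$ for $i\le n_s$, and (15) gives

$$\sum_{i\le n_s}k_i\le\sum_i\xi_ik_i+\sum_{i\le n_s}(1-\xi_i)\le b(J+2).$$

The trace constraint implies $\sum_{i>n_s}(1-k_i)=\sum_{i\le n_s}k_i$. Hence $\sum_ik_i(1-k_i)\le2b(J+2)$. Taking $\alpha=1/2$ in (12),

$$pC(K)\le2b+\frac{b(J+2)}2=\frac{b(J+6)}2.$$

It follows that $\mathcal L(K)\ge\sigma^2\big(\frac{2J}{J+6}-1\big)$, as claimed.

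**Part 3: construction.** By replication, it suffices to take $b=1$. Let $g=\lceil\log_3(5J^5)\rceil$, so that $g+4\le J/2$. Set $\theta=\lambda_{g+n_s}$.

Pair each $i\in\{g+1,\dots,g+n_s\}$ with $i'=i+2n_s$. Then $\xi_i\ge1/2$ and $\xi_{i'}\le3^{-n_s}$. Let $U$ be the sum of $\xi_j$ over the unpaired indices, so $U\le g+1/2$. Put

$$\bar x=\frac{J-U}{J^2}\in\Big[\frac1{2J},\frac1J\Big].$$

Let $K$ be the identity on the unpaired coordinates. On the plane spanned by $u_i,u_{i'}$, let it be

$$\frac1{n_s}I_2+\Big(1-\frac2{n_s}\Big)q_iq_i^\top,$$

where $q_i$ is a unit vector in that plane. Each block has eigenvalues $1/n_s$ and $1-1/n_s$, so $K\in\mathcal K$.

A block contributes at least $(1-1/n_s)/2$ to $\operatorname{Tr}[\Xi K]$ when $q_i=u_i$, and at most $1/n_s+3^{-n_s}$ when $q_i=u_{i'}$. We can therefore choose $q_i$ to make the contribution $\bar x$. Then $\operatorname{Tr}[\Xi K]=J$, so $\theta(K)=\theta$.

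**Part 3: risk.** We have $\operatorname{Tr}[\Xi(K-K^2)]\le2$. On each block, $\Xi K$ has nonnegative eigenvalues summing to $\bar x$. Hence $\operatorname{Tr}[(\Xi K)^2]\le U+n_s\bar x^2\le g+3/2$. Thus

$$pC(K)\ge pd_t=\operatorname{Tr}[\Xi K]-\operatorname{Tr}[\Xi(K-K^2)]-\operatorname{Tr}[(\Xi K)^2]\ge J-g-4.$$

With $\eta=J$, this gives

$$\mathcal L(K)+\frac{\sigma^2\gamma_t}{\eta C(K)}\le\sigma^2\Big(3^{-g}+\frac{g+5}{J-g-4}\Big)<\sigma^2\,\frac{2g+12}J\le13\sigma^2\,\frac{\ln J}J.\tag{16}$$

**Part 3: normalization.** The matrix $K^{-1}-I$ is supported on the $2n_s$ paired coordinates and has norm at most $n_s$. On those coordinates, $\lambda_j+\theta\le2\cdot3^{-g}\lambda_1$ and $\theta/\lambda_j\le9^{n_s}$. Since $\lambda_1\le p$,

$$\operatorname{Tr}[\eta S(K)]\le4J^53^{-g}\lambda_1<p,\qquad\operatorname{Tr}[\Sigma_t^{-1}\eta S(K)]\le4J^59^{J^2}.\tag{17}$$

The second bound is also less than $p$ once $p_0>4J^59^{J^2}$.

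Finally, take $\Sigma_s=\eta S(K_\delta)\succ0$. Since $K\succ0$, the left sides of (16) and (17) are continuous at $K$. The strict inequalities therefore persist for small $\delta$. Equation (6) and $h\le1$ complete the proof. ∎
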